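\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{itemsep=-.3ex,label=(\roman*)}
\def\P{\mathrm P}\def\E{\mathrm E}\def\R{\mathbb R}\def\d{\,\mathrm d}
\def\Var{\operatorname{Var}}\def\sd{\operatorname{sd}}\def\ind{\mathbf 1}
\def\mX{\bm X}\def\mF{\bm F}\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cS{\mathcal S}\def\cE{\mathcal E}

\begin{document}

\title{On the fluctuations of the rank-based Azadkia-Chatterjee correlation coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{TH} made the Azadkia-Chatterjee correlation coefficient scale-invariant by building its nearest neighbor graph (NNG) from coordinate-wise ranks. The original coefficient is root-$n$ asymptotically normal about its mean under every nondegenerate continuous law. This paper shows that ranking destroys this guarantee, and determines by how much. For $d$ covariates with an arbitrary copula and an $\alpha$-H\"older conditional law of the response, the sharp order of the variance is $n^{-1}+n^{-(1+2\alpha)/d}$. Asymptotic normality holds for all nondegenerate continuous laws if and only if $d=1$, and for all Lipschitz ones if and only if $d\le3$. In a linear model with Gaussian noise and five covariates, the normalized coefficient can converge along a subsequence to a fair coin. A vanishing random perturbation of the ranks keeps the invariance and restores the guarantee in full.
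\end{abstract}

\section{Introduction}

The dependence measure of \citet{DSS} vanishes exactly under independence and equals one exactly under functional dependence. \citet{Cha} estimated it from ranks when there is one covariate, and \citet{AC} handled several covariates by means of a nearest neighbor graph (NNG). Much of the appeal of their estimator lies in how little it assumes. \citet{LH} proved that it has variance of order $1/n$ and is asymptotically normal whenever the joint distribution function is continuous and the response is not a function of the covariates. No density and no smoothness are needed. This theorem underlies later work on bias correction \citep{ACH} and conditional dependence \citep{GHL}; see also \citet{SDH} and \citet{Kro}.

An NNG depends on the units in which the covariates are measured. \citet{TH} therefore followed \citet{Ros} and replaced each covariate by its rank. They proved consistency, and asymptotic normality under independence when $d\ne2$ and the copula has a continuous density. The limit theorem of \citet{CHL} for rank-based matching assumes such a density as well. Whether the rank-based coefficient can always stand in for the original thus comes down to one question: does the theorem of Lin and Han survive ranking?

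We show that it does not, in any dimension $d\ge2$. Over all continuous laws, the standard deviation is $O(n^{-1/(2d)})$, and no better rate holds. If the conditional law of the response is $\alpha$-H\"older, root-$n$ normality holds for every copula exactly when $d\le1+2\alpha$. Once $d\ge2+2\alpha$, there are laws for which no centering and scaling give a normal limit. These laws are fixed and have Lebesgue densities, and for $d\ge4$ they include linear models with Gaussian noise.

The reason is that the rank distance between two nearby points counts all observations lying between them in a coordinate, however remote those observations are otherwise. All points in a thin slab therefore share one source of noise. If many of them have two almost equidistant neighbors, that noise decides all their edges at once. We show that adding independent noise of order $n^{-1/d}$ to the normalized ranks removes this effect. The resulting coefficient is invariant under increasing transformations of each variable, and it satisfies the central limit theorem under exactly the assumptions of \citet{LH}.

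\section{Set up and methods}

Let $(\mX_i,Y_i)$, $i\ge1$, be independent copies of $(\mX,Y)\in\R^d\times\R$, and write $[n]=\{1,\ldots,n\}$. Throughout, the joint cumulative distribution function (CDF) is continuous; equivalently, no coordinate has an atom. We call the law \emph{nondegenerate} if $Y$ is not almost surely a measurable function of $\mX$. Let $\mF$ and $\mF_n$ be the vectors of population and empirical marginal CDFs of $\mX$, and let $F$ and $F_n$ be those of $Y$. Put
\[
U=\mF(\mX),\quad V=F(Y),\quad G_u(t)=\P(V\ge t\mid U=u),\quad H(t)=\E\, G_U(t)^2 .
\]
The law $\mu$ of $U$ is the copula of $\mX$, and the Dette-Siburg-Stoimenov measure is $\xi=6\int_0^1H-2$.

Fix $\eta\ge0$. Let $Z_1,Z_2,\ldots\in\R^d$ be independent of the data, with independent coordinates of density $e^{-|z|}/2$. Let $N(i)$ index the Euclidean nearest neighbor of $P_i$ among the points
\[
P_j:=\mF_n(\mX_j)+\eta n^{-1/d}Z_j,\qquad j\in[n].
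\]
Ties are broken uniformly by an independent mark $\omega_i$. Define
\begin{equation}\label{eq:def}
\xi_{n,\eta}:=\frac{6n}{n^2-1}\sum_{i=1}^nF_n(Y_i\wedge Y_{N(i)})-\frac{2n+1}{n-1}.
\end{equation}
Then $\xi_n:=\xi_{n,0}$ is the coefficient of \citet{TH}. For $\eta>0$ we call $\xi_{n,\eta}$ the \emph{jittered} coefficient. Both use the data only through ranks, and both require one nearest neighbor search.

For $\alpha\in[0,1]$, we say that the law is \emph{$\alpha$-H\"older} with constant $L$ if, for all $u,v$ in a set of full $\mu$-measure,
\begin{equation}\label{eq:holder}
\|G_u-G_v\|_1:=\int_0^1|G_u(t)-G_v(t)|\d t\le L\|u-v\|^\alpha .
\end{equation}
This does not restrict the copula. Every law is $0$-H\"older with $L=1$, and we call the case $\alpha=1$ Lipschitz.

Our variance estimator is modeled on that of \citet{LH}. Write $i\sim j$ if $\{i,N(i)\}$ and $\{j,N(j)\}$ intersect. Let $N^\circ(i)$ index the point nearest to $P_i$ among those with $j\not\sim i$, taking the smallest index in a tie. Set
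\begin{align*}
\hat w_i&=F_n(Y_i\wedge Y_{N(i)})+\frac1n\sum_{j}\ind(Y_j\wedge Y_{N(j)}\ge Y_i),\\
\hat s_n^2&=36\Big\{\frac1n\sum_i\sum_{j\sim i}\hat w_i(\hat w_j-\hat w_{N^\circ(i)})+\frac1n\sum_i\hat w_i\hat w_{N^\circ(i)}-\Big(\frac1n\sum_i\hat w_i\Big)^2\Big\}.
\end{align*}

\section{Theoretical guarantees and their limits}

The first theorem isolates the only term through which ranking can do harm, namely
\[
B_n:=\sum_{i=1}^n\phi(U_i,U_{N(i)}),\qquad \phi(u,v):=\int_0^1G_u(G_v-G_u).
\]
This is a conditional bias in the sense of \citet{AI}. Its Euclidean counterpart is studied by \citet{ACH}.

\begin{theorem}\label{thm:basic}
For every $d\ge1$ and $\eta\ge0$, $\xi_{n,\eta}\to\xi$ almost surely. If the law is nondegenerate, there are constants $s_n$, bounded away from $0$ and $\infty$, such that $\hat s_n^2-s_n^2\to0$ in probability and
\[
\sqrt n\,(\xi_{n,\eta}-\xi-6B_n/n)/s_n\ \text{ converges in distribution to }\ \mathcal N(0,1).
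\]
If in addition $\Var(B_n)=o(n)$, then
\begin{equation}\label{eq:clt}
n\Var(\xi_{n,\eta})-s_n^2\to0\quad\text{and}\quad\frac{\xi_{n,\eta}-\E\xi_{n,\eta}}{\sqrt{\Var(\xi_{n,\eta})}}\ \text{ converges in distribution to }\ \mathcal N(0,1).
\end{equation}
\end{theorem}

The next two theorems give matching upper and lower bounds for $\xi_n$.

\begin{theorem}\label{thm:upper}
For every $\alpha$-H\"older law and every $n\ge2$,
\[
\Var(\xi_n)\le C_d\big(n^{-1}+L^2n^{-(1+2\alpha)/d}\big).
\]
If $d>1+2\alpha$, then $\Var(\xi_n)=o(n^{-(1+2\alpha)/d})$ for each fixed such law. If $d\le1+2\alpha$ and the law is nondegenerate, then \eqref{eq:clt} holds for $\xi_n$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Each of the following holds for some fixed, nondegenerate, $\alpha$-H\"older law that has a Lebesgue density and under which every covariate is uniform on $[0,1]$.
\begin{enumerate}
\item Given $d>1+2\alpha$ and any positive sequence $\delta_n\to0$,
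\[
\liminf_{n\to\infty}\ \sup_{a\in\R}\ \P\big(|\xi_n-a|\le\delta_nn^{-(1+2\alpha)/(2d)}\big)=0 .
\]
\item Given $d\ge2+2\alpha$ and $\delta>0$, there are $a_n\in\R$ and $b_n>0$ such that, for infinitely many $n$, the variable $(\xi_n-a_n)/b_n$ falls within $\delta$ of each of $-1$ and $1$ with probability at least $1/2-\delta$.
\item Given $d>2+2\alpha$, there are $a_n\in\R$ and $b_n>0$ such that, along a subsequence, $(\xi_n-a_n)/b_n$ converges in distribution to the uniform law on $\{-1,1\}$.
\end{enumerate}
When $\alpha=1$, $Y$ can be taken to be the first covariate plus independent Gaussian noise.
\end{theorem}

Call $\xi_n$ \emph{asymptotically normal} if some deterministic centering and scaling of it converges in distribution to $\mathcal N(0,1)$.

\begin{corollary}\label{cor}
Among nondegenerate laws:
\begin{enumerate}
\item $\xi_n$ is asymptotically normal for every law if and only if $d=1$;
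\item $\xi_n$ is asymptotically normal for every Lipschitz law if and only if $d\le3$;
\item $\xi_n$ satisfies \eqref{eq:clt} for every $\alpha$-H\"older law if and only if $d\le1+2\alpha$.
\end{enumerate}
\end{corollary}

\begin{remark}
\begin{enumerate}
\item With uniform marginals, the original Azadkia-Chatterjee coefficient is $\xi_n$ with $\mF$ in place of $\mF_n$. By \citet{LH}, it is root-$n$ normal under every law in Theorem \ref{thm:lower}. The failure is thus caused entirely by estimating the marginals.
\item Under independence $B_n=0$. The studentized statistic $\sqrt n\xi_n/\hat s_n$ is then asymptotically standard normal for every copula and every $d$.
\item The laws in Theorem \ref{thm:lower} are worst cases, and we make no claim that common parametric copulas behave this way. For $1+2\alpha<d<2+2\alpha$, we do not decide whether normality at a slower rate always holds.
\end{enumerate}
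\end{remark}

The last theorem shows that invariance does not force this loss.

\begin{theorem}\label{thm:jitter}
Let $d\ge2$ and $\eta>0$. Then \eqref{eq:clt} holds for every nondegenerate law. Moreover, there are $C,c>0$, depending only on $d$ and $\eta$, such that for every law, $n\ge2$, and $t>0$,
\[
\P(|\xi_{n,\eta}-\E\xi_{n,\eta}|>t)\le Ce^{-cnt^2}.
\]
\end{theorem}

\begin{remark}
As in \citet{LH}, the resulting confidence intervals are for the mean of the coefficient. Jittering does not remove the bias, and it may increase it when $\mu$ lives on a lower-dimensional set. By Theorem \ref{thm:basic}, intervals for $\xi$ itself follow from any estimator of $B_n$ with error $o_\P(\sqrt n)$.
\end{remark}

\section{A design on which ranks fail}\label{sec:design}

This section describes the laws used in Theorem \ref{thm:lower}. Fix $d\ge2$, $\alpha\in[0,1]$, and $\sigma\in(0,1]$. Write $\mX=(X^{(1)},\mX')$, where $X^{(1)}$ is uniform on $[0,1]$.

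The construction has stages $k=1,2,\ldots$, and stage $k$ is tuned to a sample size $n_k$. It is specified by integers $\lambda\ge10$, $q$, $s$ and a dyadic number $R$ (an integer power of $2$), all depending on $k$. Put
\[
\ell=q^{d-1},\qquad r=\frac1{60q},\qquad n=n_k=60\lambda^2q^d,\qquad\text{so that}\quad nr=\lambda^2\ell .
\]
We require $q$ and $n_k$ to increase with $k$ and, with $n_0=1$,
\begin{equation}\label{eq:constraints}
10r\le R\le4^{-k-4},\qquad 1\le s\le\frac{4^{-k}}{20R},\qquad sr\le2^{-k}\min\{\sigma/20,\ 1/n_{k-1}\}.
\end{equation}
For $t\in[s]$ and $j\in[\ell]$, let $u_t=\frac12+4^{-k}+10tR$ and $o_{tj}=u_t+\lambda(j-1)/n$. \emph{Triple} $j$ of \emph{slab} $t$ consists of the left, middle, and right intervals
\[
(o_{tj}-r,\ o_{tj}-r+\lambda/n],\qquad(o_{tj},\ o_{tj}+1/n],\qquad(o_{tj}+r,\ o_{tj}+r+\lambda/n].
\]
The intervals of stage $k$ are disjoint, lie in $[\frac12+4^{-k},\frac12+2\cdot4^{-k}]$, and have total length at most $sr$. Hence all stages together have mass at most $\sigma/20$, and the stages after $k$ have mass at most $2^{-k}/n_k$.

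Given $X^{(1)}$, the vector $\mX'$ is uniform on
\begin{itemize}[itemsep=-.3ex]
\item $[0,3]^{d-1}$, if $X^{(1)}<1/4$;
\item a cube $C_{tj}$, if $X^{(1)}$ lies in triple $j$ of slab $t$ of some stage;
\item $[2,3]^{d-1}$, otherwise.
\end{itemize}
The first and last cases form the \emph{background}. To choose the cubes, let $z_1,\ldots,z_\ell$ be the centers of the grid cells of side $1/q$ in $[0,1]^{d-1}$. Place $C_{tj}$ inside the sup-norm ball of radius $1/(10q)$ about $z_j$. Take the cubes of a stage to have disjoint projections on every axis, and so small that the background and the earlier stages give each projection mass at most $1/n$. The product of one of the three intervals with its cube is a \emph{cluster}.

Finally, let $Y=m(X^{(1)})+\sigma\varepsilon$, where $\varepsilon$ is standard normal and independent of $\mX$. Here $m(x)=x$, except that $m(x)=x-\beta$ on the left intervals of each stage, with
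\[
\beta=r^\alpha/4\ \text{ if }\alpha<1,\qquad\beta=0\ \text{ if }\alpha=1 .
\]

Each coordinate of $\mX'$ has density at least $1/12$ on $[0,3]$, so $\mu$ is absolutely continuous. Replacing $\mX$ by $U$ makes the marginals uniform and changes neither $\xi_n$ nor the formula for $Y$. In the $U$-scale the construction has two properties that we use repeatedly.
\begin{enumerate}[label=(D\arabic*)]
\item The clusters of stage $k$ are at distance at least $4^{-k}/3$ from the background and from all other stages.
\item Each cluster has diameter at most $C_d\lambda/n$. Up to an error of that order, the left and right clusters of a triple are the middle one shifted by $\mp r$ in the first coordinate. Different triples are at least $4r$ apart, and different slabs are at least $9R$ apart.
\end{enumerate}
A point alone in a middle cluster thus has two almost equidistant candidate neighbors. Ranks settle the choice by counting background points, and nearly the same count is used throughout a slab.

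\section{Proofs}

Unless stated otherwise, $C,c>0$ depend only on $d$. Let $\cF=\sigma(U_i,\omega_i,Z_i:i\in[n])$ and $G_i=G_{U_i}$. Given $\cF$, the graph is fixed and the $V_i$ are independent. Note that $|\phi(u,v)|\le\|G_u-G_v\|_1\le1$. Let $\check N(i)$ index the nearest neighbor of $U_i$ among the other $U_j$, with ties going to the smallest index, and let $D_i=\|U_i-U_{\check N(i)}\|$.

We use the Bernstein, McDiarmid, and Efron-Stein inequalities \citep{BLM}. The last is used in the form $\Var(f)\le\sum_l\E(f-f_l)^2$, where $f_l$ does not depend on the $l$th variable.

For distinct points of $\R^d$, call a map $\pi$ of the indices \emph{$K$-local} if, for each $i$, $\pi(i)\ne i$ and fewer than $K$ other points are strictly closer to point $i$ than point $\pi(i)$ is. Two deterministic facts are needed.
\begin{enumerate}[label=(G\arabic*)]
\item A $K$-local map is at most $CK$-to-one.
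\item A cube of side $t$ contains at most $CK$ points whose $K$th nearest neighbor is farther than $t/2$.
\end{enumerate}
The first is the cone argument of \citet{Sto}. For the second, split the cube into subcubes of diameter at most $t/2$.

\subsection{Results on nearest neighbor graphs of ranks}

Let $\zeta_1,\ldots,\zeta_n$ be independent with law $\rho$. Put $\zeta^A=\zeta$ if $\zeta\in A$, and let $\zeta^A$ be a dummy symbol otherwise. A random variable is \emph{determined by $A$} if it is a function of $(\zeta_i^A)_{i\in[n]}$. The following lemma adapts the variance drop lemma of \citet{MB} from subsets of the indices to subsets of the sample space. For related tail bounds and tensorization results, see \citet{GLSS} and \citet{BG}.

\begin{lemma}\label{lem:overlap}
Let finitely many $f_a\in L^2$ be determined by sets $A_a$ with $\rho(A_a)\le1/2$. For any weights $w_a>0$,
\[
\Var\Big(\sum_af_a\Big)\le2\Big\|\sum_aw_a\ind_{A_a}\Big\|_\infty\sum_a\frac{\Var(f_a)}{w_a}.
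\]
\end{lemma}

\begin{proof}
Put $K_0=2\|\sum_aw_a\ind_{A_a}\|_\infty$, and let $\Pi_a$ be conditional expectation given $\zeta^{A_a}$ on $L^2(\rho)$. For centered $g$,
\[
\|\Pi_ag\|_2^2=\int_{A_a}g^2\d\rho+\frac{(\int_{A_a}g\d\rho)^2}{1-\rho(A_a)}\le2\int_{A_a}g^2\d\rho .
\]
Hence $\sum_aw_a\|\Pi_ag\|_2^2\le K_0\|g\|_2^2$.

Let $f=\sum_a(f_a-\E f_a)$ have Hoeffding components $f_S$, $\emptyset\ne S\subseteq[n]$. Those of $\Pi_a^{\otimes n}f$ are $\Pi_a^{\otimes S}f_S$. The norm of $\Pi_a^{\otimes S}f_S$ can only increase if $\Pi_a$ is applied in just one variable of $S$, and $f_S$ is centered in that variable. Summing over $S$ gives $\sum_aw_a\|\Pi_a^{\otimes n}f\|_2^2\le K_0\|f\|_2^2$. Therefore
\[
\|f\|_2^2=\sum_a\langle f_a-\E f_a,\Pi_a^{\otimes n}f\rangle\le\Big(\sum_a\frac{\Var(f_a)}{w_a}\Big)^{1/2}K_0^{1/2}\|f\|_2 .\qedhere
\]
\end{proof}

We apply this with $\zeta_i=(U_i,\omega_i,Z_i)$. For $r\le r_*:=1/(18d)$, let $Q$ range over the half-open cells of the grid $r\mathbb Z^d$ that meet $[0,1)^d$. Let $Q^*=\prod_kQ_k^*$ be the concentric closed cube of side $9r$, and put
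\[
A_Q=\{u:u_k\in Q^*_k\text{ for some }k\in[d]\}.
\]
The differences $P_i-P_j$ with $U_i,U_j\in Q^*$ are determined by $A_Q$. Since $\mu$ has uniform marginals,
\[
\mu(A_Q)\le\tfrac12,\qquad\sum_Q\ind_{A_Q}\le Cr^{1-d},\qquad\sum_Q\mu(Q^*)\ind_{A_Q}\le Cr .
\]
So if each $f_Q$ is determined by $A_Q$ and vanishes when $Q^*$ contains no $U_i$, then
\begin{equation}\label{eq:cross}
\Var\Big(\sum_Qf_Q\Big)\le C\min\Big\{r^{1-d}\sum_Q\Var(f_Q),\ \ r\sum_{Q:\,\mu(Q^*)>0}\frac{\Var(f_Q)}{\mu(Q^*)}\Big\}.
\end{equation}

The next lemma follows the approximation argument of \citet{Sto}.

\begin{lemma}\label{lem:local}
Fix $K$, and let $\pi=\pi_n$ be $K$-local for $P_1,\ldots,P_n$. For bounded measurable $f$ with values in $\R$ or $L^1[0,1]$, we have $n^{-1}\sum_i\|f(U_i)-f(U_{\pi(i)})\|\to0$ almost surely and in mean.
\end{lemma}

\begin{proof}
Almost surely, $\max_i\|P_i-U_i\|\to0$. By (G2), for fixed $t>0$ only boundedly many $i$ have $\|P_i-P_{\pi(i)}\|>t$. This proves the claim for Lipschitz $f$. By (G1), replacing $f$ by a Lipschitz $\tilde f$ changes the average by at most $CKn^{-1}\sum_i\|f(U_i)-\tilde f(U_i)\|$. Now use the strong law and the density of Lipschitz functions in $L^1(\mu)$.
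\end{proof}

\subsection{Proof of the general limit theorem}

Define
\[
w_i=V_i\wedge V_{N(i)}+H(V_i),\quad M_n=\sum_i(w_i-\E[w_i\mid\cF]),\quad g(u)=\int_0^1G_u^2+\E[H(V)\mid U=u].
\]
Then $\E[w_i\mid\cF]=g(U_i)+\phi(U_i,U_{N(i)})$ and $\E g(U)=2\int_0^1H$. The function $H$ is the survival function of a law $\nu$, namely that of $V\wedge V'$ with $V'$ a conditionally independent copy of $V$ given $U$. In particular, $H$ is $2$-Lipschitz. The following is the H\'ajek representation of \citet{LH}, proved here for the present graphs.

\begin{lemma}\label{lem:hajek}
With $\Theta_n=M_n+\sum_i\{g(U_i)-\E g(U)\}$,
\[
\xi_{n,\eta}-\xi=\frac6n(B_n+\Theta_n)+\mathrm{Rem}_n,
\]
where $|\mathrm{Rem}_n|\le C\|F_n-F\|_\infty+C/n$ and $n\E\,\mathrm{Rem}_n^2\to0$. Also, $\xi_{n,\eta}\to\xi$ almost surely.
\end{lemma}

\begin{proof}
We may take $Y=V$. Let $\nu_n$ be the empirical law of the $V_i\wedge V_{N(i)}$. By (G1) and McDiarmid's inequality given $\cF$,
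\[
\nu_n[t,1]-n^{-1}\sum_iG_i(t)G_{N(i)}(t)\to0\quad\text{almost surely}.
\]
Lemma \ref{lem:local} then gives $\nu_n[t,1]\to H(t)$ almost surely, and the convergence is uniform because $H$ is continuous. Consistency follows, since $\xi_{n,\eta}=6\int F_n\d\nu_n-2+O(1/n)$ by \eqref{eq:def}. Next,
\[
\int F_n\d\nu_n=\frac1n\sum_iw_i-\int_0^1H+\int(F_n-F)\d(\nu_n-\nu),
\]
which gives the expansion and the bound on $\mathrm{Rem}_n$.

The process $\sqrt n(F_n-F)$ is bounded in probability and asymptotically equicontinuous. Approximating it by step functions on a fixed grid shows that the last integral is $o_\P(n^{-1/2})$. The inequality of \citet{DKW} gives uniform integrability of $n\,\mathrm{Rem}_n^2$.
\end{proof}

\begin{lemma}\label{lem:condvar}
Let $v_n=\Var(M_n)/n$. Then $v_n\le C$, and $\Var(M_n\mid\cF)/n-v_n\to0$ in probability. If the law is nondegenerate, then $\liminf v_n>0$.
\end{lemma}

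\begin{proof}
Put $e_i(t)=\ind(V_i\ge t)-G_i(t)$ and $\Gamma_u(s,t)=G_u(s\vee t)-G_u(s)G_u(t)$. Then
\[
M_n=\sum_i\int e_ie_{N(i)}+\sum_i\Big\{\int e_i\Big(G_{N(i)}+\sum_{j:N(j)=i}G_j\Big)+H(V_i)-\E[H(V_i)\mid U_i]\Big\}.
\]
Given $\cF$, the variable $\int e_ie_j$ has variance $\iint\Gamma_{U_i}\Gamma_{U_j}$. It is uncorrelated with the corresponding variable of any other unordered pair, and with any function of a single $V_l$. Let $\deg_i$ be the in-degree of $i$, let $\iota_i=\ind\{N(N(i))=i\}$, and put
\[
a(u,p,\iota)=(1+\iota)\iint\Gamma_u^2+\Var\Big((1+p)\int_0^VG_u+H(V)\,\Big|\,U=u\Big).
\]
By (G1), $\Var(M_n\mid\cF)\le Cn$, and this variance differs from $A_n:=\sum_ia(U_i,\deg_i,\iota_i)$ by at most $C\sum_i\|G_i-G_{N(i)}\|_1$. That is $o(n)$ in mean by Lemma \ref{lem:local}. Hence $\liminf v_n\ge\E\iint\Gamma_U^2$, which is positive for a nondegenerate law.

It remains to show that $A_n/n$ concentrates. Fix $r\le r_*$. Let $f_Q$ be the sum of $a(U_i,\deg_i,\iota_i)$ over $U_i\in Q$, computed in the NNG of only those $P_j$ with $U_j\in Q^*$; set $f_Q=0$ if there are fewer than two. Suppose $\max_i\|P_i-U_i\|\le r/2$. If $U_j$ is within $2r$ of $Q$ and the edge from $j$ has length at most $r$ in either graph, then that edge is the same in both. By (G1) and (G2), $|A_n-\sum_Qf_Q|$ is therefore bounded by a constant depending on $r$ and $d$.

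Moreover, $\E f_Q^2\le C\{n^2\mu(Q^*)^2+n\mu(Q^*)\}$. So \eqref{eq:cross} gives $\Var(\sum_Qf_Q)\le Crn^2+Cr^{1-d}n$. Let $n\to\infty$ and then $r\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basic}]
Set $s_n^2=36\{v_n+\Var g(U)\}=36\Var(\Theta_n)/n$. Given $\cF$, the relation $\sim$ is a dependency graph of bounded degree for the bounded variables $w_i$. By \citet[Theorem 2.7]{CS}, such a sum with variance $v$ is, after standardization, within Kolmogorov distance $Cnv^{-3/2}$ of $\mathcal N(0,1)$. With Lemma \ref{lem:condvar} this gives
\[
\E[e^{\mathrm itM_n/\sqrt n}\mid\cF]-e^{-t^2v_n/2}\to0\quad\text{in probability}.
\]
The sum $\sum_ig(U_i)$ is $\cF$-measurable and has independent terms. Hence $6\Theta_n/(\sqrt ns_n)$ converges in distribution to $\mathcal N(0,1)$, and Lemma \ref{lem:hajek} yields both limit statements.

For $\hat s_n^2$, the proof of Lemma \ref{lem:hajek} shows that $\max_i|\hat w_i-w_i|\to0$, so we may replace $\hat w_i$ by $w_i$. The map $N^\circ$ is $C$-local. Each $V_l$ therefore changes the resulting statistic by at most $C/n$, and it suffices to find its mean given $\cF$. Given $\cF$, the variables $w_i$ and $w_{N^\circ(i)}$ are independent. By Lemma \ref{lem:local}, we may replace $\E[w_j\mid\cF]$ by $g(U_i)$ whenever $j\sim i$ or $j=N^\circ(i)$. Up to $o_\P(1)$, the three terms in $\hat s_n^2/36$ are thus $\Var(M_n\mid\cF)/n$, $\E g(U)^2$, and $\{\E g(U)\}^2$.
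\end{proof}

\subsection{Proof of the upper bound}

Here and in the next subsection, $\eta=0$. Assume for now that $d\ge2$ and that $n$ is large. Put $\gamma=(\log n)^2/n$, and let $\cE$ be the event that
\[
\big|n^{-1}\#\{i:U_{i,k}\in I\}-|I|\big|\le\sqrt{\gamma|I|}+\gamma\quad\text{for all $k\in[d]$ and all intervals $I\subseteq[0,1]$.}
\]
Bernstein's inequality and a union bound over intervals with endpoints in $n^{-1}\mathbb Z$ give $\P(\cE^c)\le Cn^{-10}$. On $\cE$, the distances $\|P_i-P_j\|$ and $\|U_i-U_j\|$ differ by at most $C(\gamma\|U_i-U_j\|)^{1/2}+C\gamma$. Consequently, on $\cE$, if $r\ge n^{-3/4}$ and $D_i\le r$, then every nearest neighbor $P_j$ of $P_i$ satisfies
\begin{equation}\label{eq:near}
\|U_i-U_j\|\le D_i+C\sqrt{\gamma r}\le2r .
\end{equation}

Let $r_0$ be the smallest dyadic number that is at least $n^{-3/4}$. The \emph{scale} of $i$ is the smallest dyadic $r\ge r_0$ with $D_i\le r$; it is at most $2\sqrt d$. Let $\psi$ be a measurable kernel with $|\psi(u,v)|\le L\|u-v\|^\alpha$ on a set of full measure. Write $\Sigma_r$ for the sum of $\psi(U_i,U_{N(i)})$ over all $i$ of scale $r$.

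\begin{lemma}\label{lem:scale}
We have $\sd(\Sigma_r)\le CL\min\{nr^{1/2+\alpha},\ r^{1/2+\alpha-d}\}$.
\end{lemma}

\begin{proof}
If $r>r_*$, then $|\Sigma_r|\le CL$ by (G2). Otherwise, let $f_Q$ be the part of $\Sigma_r$ with $U_i\in Q$, except that the neighbor is sought only among the indices $j$ with $U_j\in Q^*$. Then $f_Q$ is determined by $A_Q$. By \eqref{eq:near}, $\Sigma_r=\sum_Qf_Q$ on $\cE$, and the complement of $\cE$ contributes at most $CLn^{-4}$ in $L^2$.

Let $n_Q$ be the number of $U_j$ in $Q^*$. Since $|f_Q|\le CLr^\alpha n_Q\ind(n_Q\ge2)$,
\[
\E f_Q^2\le CL^2r^{2\alpha}\E[n_Q(n_Q-1)]\le CL^2r^{2\alpha}n^2\mu(Q^*)^2 .
\]
The second bound in \eqref{eq:cross} now gives variance at most $CL^2n^2r^{1+2\alpha}$. For $r=r_0$ this is the smaller of the two claimed bounds. For $r>r_0$, (G2) gives $|f_Q|\le CLr^\alpha$, and the first bound in \eqref{eq:cross} gives variance at most $CL^2r^{1+2\alpha-2d}$.
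\end{proof}

\begin{lemma}\label{lem:littleo}
For a fixed law and fixed $\delta\in(0,1)$, we have $\Var(\Sigma_r)=o(r^{1+2\alpha-2d})$ uniformly over dyadic $r$ with $\delta\le rn^{1/d}\le1/\delta$.
\end{lemma}

\begin{proof}
Constants may depend on $\delta$ and $L$. Define $\check f_Q$ like $f_Q$, with $\check N(i)$ as the neighbor. It is determined by $Q^*$, and these cubes have bounded overlap. Lemma \ref{lem:overlap} gives $\Var(\sum_Q\check f_Q)\le Cr^{2\alpha-d}$, which is negligible because $d\ge2$. By \eqref{eq:cross} applied to $f_Q-\check f_Q$, it suffices to prove that $\sum_Q\P(f_Q\ne\check f_Q)=o(n)$.

On $\cE$, \eqref{eq:near} shows that $f_Q\ne\check f_Q$ forces three distinct sample points $u,v,v'\in Q^*$ with
\[
0\le\|u-v'\|-\|u-v\|\le C\sqrt{\gamma r}.
\]
Given $\epsilon>0$, write $\mu=\mu_1+\mu_2+\mu_3$, where $\mu_1$ has a density bounded by some $M$, $\mu_2$ is carried by a compact Lebesgue null set, and $\mu_3$ has mass at most $\epsilon$. Only $o(r^{-d})=o(n)$ of the cubes $Q^*$ meet that null set. For any other cube, three such points occur with probability at most
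\[
n\mu_3(Q^*)+C(nMr^d)^3\sqrt{\gamma/r}=n\mu_3(Q^*)+o(1).
\]
The sum over $Q$ is thus at most $C\epsilon n+o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $d\ge2$, take $\psi=\phi$ and sum Lemma \ref{lem:scale} over the scales. The bounds decay geometrically on both sides of $r=n^{-1/d}$, so
\[
\sd(B_n)\le CLn^{1-(1+2\alpha)/(2d)} .
\]
The scales outside the window of Lemma \ref{lem:littleo} contribute at most $C\delta^{1/2}$ times the right side. Hence $\sd(B_n)=o(n^{1-(1+2\alpha)/(2d)})$ for a fixed law.

For $d=1$, order the $U_i$. Apart from the two extreme points, each point picks its left or right neighbor by a fair coin. Thus
\[
\E[B_n\mid U_1,\ldots,U_n]=-\frac12\sum_i\int(G_{(i+1)}-G_{(i)})^2+O(1).
\]
The conditional variance of $B_n$ is at most $C\sum_i\|G_{(i+1)}-G_{(i)}\|_1$. Deleting one point changes the displayed sum by at most $C$ times the two adjacent $L^1$ differences. The Efron-Stein inequality and Lemma \ref{lem:local} give $\Var(B_n)\le Cn$, and $\Var(B_n)=o(n)$ for a fixed law.

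In all cases $\Var(\Theta_n)\le Cn$ and $\E\,\mathrm{Rem}_n^2\le C/n$. The claims follow from Lemma \ref{lem:hajek} and Theorem \ref{thm:basic}.
\end{proof}

\subsection{Proof of the lower bounds}

We first show that the background and the earlier stages are harmless.

\begin{lemma}\label{lem:regular}
Let $d\ge2$. Suppose that on a Borel set $\cS$, $\mu$ has a density bounded by $M$ and \eqref{eq:holder} holds with $\alpha=1$. Suppose also that $\mu$-almost every point outside $\cS$ is at distance at least $\delta$ from $\cS$. Then there are constants $c_n$ with
\[
\E\Big|\sum_{i:U_i\in\cS}\phi(U_i,U_{N(i)})-c_n\Big|=o(\sqrt n),
\]
uniformly over all laws with the given $d,M,L,\delta$.
\end{lemma}

\begin{proof}
Let $h=n^{-1/(3d)}$, and take $n$ so large that $2h<\delta$. By (G2), at most $Cn^{1/3}$ indices have $D_i>h$, and we discard them. If $N$ is replaced by $\check N$, the remaining sum has variance at most $CnL^2h^2=o(n)$, by (G1) and the Efron-Stein inequality.

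To bound the cost of the replacement, put $w=C\sqrt{\gamma h}$ and work on $\cE$. If $j=N(i)\ne\check N(i)$, then $D_i$ equals the nearest neighbor distance $D_i^{(j)}$ computed without $U_j$. By \eqref{eq:near}, $U_j$ lies in $\cS$ and in the shell about $U_i$ with radii $D_i^{(j)}$ and $D_i^{(j)}+w$. The cost for this $i$ is at most $2L(D_i^{(j)}+w)$. Integrating first over $U_j$ bounds the total expected cost by
\[
CLMw\sum_j\E\sum_{i\ne j}(D_i^{(j)}+w)^d\le CLMnw=o(\sqrt n).
\]
Here we used $nw^d\le C$ and $\sum_i(D_i^{(j)})^d\le C$. The latter holds because the open balls of radii $D_i^{(j)}/2$ about the $U_i$ are disjoint.
\end{proof}

From now on the law is that of Section \ref{sec:design}, with $d>1+2\alpha$, and $n=n_k$. The constants $C,c$ do not depend on $\sigma$, $\lambda$, or $k$. The phrase ``for large $q$'' and the symbols $O$, $o$ refer to $q\to\infty$ with $\sigma$, $\lambda$, and the earlier stages fixed. All estimates are uniform over the later stages allowed by \eqref{eq:constraints}, so the stages can be chosen one after another.

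\begin{lemma}\label{lem:model}
The law is $\alpha$-H\"older with $L\le C$, and $\E\Theta_n^2\le C\sigma n$. For each slab $t$ there are numbers $\phi_t^\pm$ with
\[
|\phi_t^\pm|\le Cr^\alpha,\qquad\phi_t^+-\phi_t^-\ge cr^\alpha,
\]
such that $\phi(u,v)=\phi_t^\pm+o(r^\alpha)$, uniformly for $u$ in a middle cluster of the slab and $v$ in the right $(+)$ or left $(-)$ cluster of the same triple.
\end{lemma}

\begin{proof}
The density of $X^{(1)}+\sigma\varepsilon$ is at most $1$ everywhere and at least $\P(1<\varepsilon<2)>1/8$ on $[-\sigma,1]$. The density $f$ of $Y$ differs from it by at most $1/20$, because $m(X^{(1)})\ne X^{(1)}$ with probability at most $\sigma/20$. So $f\le2$, and $f\ge c$ on $[-\sigma,1]$. Coupling through a common $\varepsilon$ gives
\begin{equation}\label{eq:lip}
\|G_u-G_v\|_1\le2|m(u^{(1)})-m(v^{(1)})|,
\end{equation}
where $u^{(1)}$ is the first coordinate of $u$. If $u$ is in a left cluster of some stage and $v$ is not in a left cluster of that stage, then $\|u-v\|\ge r/2$ for that stage's $r$. This proves \eqref{eq:holder}.

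Next, $\E|V-V'|\le C\sigma$, so the Efron-Stein inequality given $\cF$ yields $\E M_n^2\le C\sigma n$. Since $V\wedge V'\le V$ and $H(t)\le1-t$, we have $0\le g\le1$. Therefore $\Var g(U)\le1-\E g(U)=\E|V-V'|\le C\sigma$.

Finally, let $\kappa(a,b)=\E F\big((a+\sigma\varepsilon)\wedge(b+\sigma\varepsilon')\big)$, with $\varepsilon'$ an independent copy of $\varepsilon$. Then $\phi(u,v)=\kappa(a,b)-\kappa(a,a)$ for $a=m(u^{(1)})$ and $b=m(v^{(1)})$. Put
\[
\phi_t^+=\kappa(u_t,u_t+r)-\kappa(u_t,u_t),\qquad\phi_t^-=\kappa(u_t,u_t-r-\beta)-\kappa(u_t,u_t).
\]
We have $\partial_b\kappa=\E[f(b+\sigma\varepsilon');\,b+\sigma\varepsilon'<a+\sigma\varepsilon]\in[0,2]$. Restricting to $-1<\varepsilon'<0<\varepsilon$ shows that $\partial_b\kappa\ge c$ for $0\le b\le a\le1$. This gives the bounds on $\phi_t^\pm$. Since $|f'|\le\sigma^{-2}$, the map $a\mapsto\kappa(a,a+x)-\kappa(a,a)$ is $|x|\sigma^{-2}$-Lipschitz. Hence $|\phi(u,v)-\phi_t^\pm|\le Cr^{1+\alpha}\sigma^{-2}+C\lambda/n=o(r^\alpha)$.
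\end{proof}

Let $T_t$ be the sum of $\phi(U_i,U_{N_t(i)})$ over the points in the clusters of slab $t$ that have $D_i\le R$. Here $N_t(i)$ is the rank nearest neighbor of $i$ among the points in those clusters, with the same tie-breaking mark. By (D1), (D2), and \eqref{eq:near}, $N_t(i)=N(i)$ on $\cE$. With probability at least $1-2^{-k}$, no later stage contains a sample point. Therefore, with probability tending to one as $k\to\infty$,
\begin{equation}\label{eq:split}
B_n=\sum_{t=1}^sT_t+B^{\rm long}+B^{\rm old}.
\end{equation}
Here $B^{\rm long}$ comes from the points of stage $k$ with $D_i>R$, and $B^{\rm old}$ from the background and the earlier stages. By (D1) and \eqref{eq:lip}, Lemma \ref{lem:regular} applies to $B^{\rm old}$, with $M,L,\delta$ fixed by the earlier stages. We always take $q$ so large that $\E|B^{\rm old}-c_n|\le\sqrt n/k$.

For an interval $I$, let $\#I$ count the observations whose first covariate lies in $I$. The two \emph{gaps} of slab $t$ are
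\[
I_t^-=(u_t-r+r/\lambda,\ u_t],\qquad I_t^+=(u_t+r/\lambda,\ u_t+r].
\]
They have equal lengths and contain only background points. Put $S_t=\#I_t^--\#I_t^+$. Let $\cG$ record all covariates and marks, except that for a point in $I_t^-\cup I_t^+$ it records only $t$ in place of the first covariate. Given $\cG$, the $S_t$ are independent, and each is a sum of $\#I_t^-+\#I_t^+$ fair signs. The rank differences between cluster points of slab $t$ are functions of $\cG$ and $S_t$, and hence so is $T_t$. Thus $T_1,\ldots,T_s$ are independent given $\cG$.

\begin{lemma}\label{lem:switch}
Let $\tau=\lambda^{3/4}\sqrt\ell$. For large $q$, each slab has a $\cG$-measurable event of probability at least $1-C\lambda^{-1/4}$ on which we call it good. For a good slab, $\P(|S_t|\le\tau\mid\cG)\le C\lambda^{-1/4}$ and
\[
|T_t-e^{-1}\ell\phi_t^\pm|\le C\lambda^{-1/4}\ell r^\alpha\qquad\text{on }\cE\cap\{\pm S_t>\tau\}.
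\]
\end{lemma}

\begin{proof}
Define $\Delta_{tj}$ by
\[
\#(o_{tj}-r,o_{tj}]-\#(o_{tj},o_{tj}+r]=S_t+\Delta_{tj}.
\]
Then $\Delta_{tj}$ is the difference of the counts of two disjoint sets of length $r/\lambda$ outside the gaps. It is $\cG$-measurable and centered, with variance at most $2\lambda\ell$. Call a triple \emph{bad} if $|\Delta_{tj}|>\tau/2$, or if its left or right cluster has fewer than two points. This has probability at most $C\lambda^{-1/2}$.

Call the slab good if it has at most $\lambda^{-1/4}\ell$ bad triples, if the number of its middle clusters with exactly one point is within $\lambda^{-1/4}\ell$ of $\ell/e$, and if its gaps contain at least $nr=\lambda^2\ell$ points. The first condition fails with probability at most $C\lambda^{-1/4}$, by Markov's inequality. The other two fail with probability $o(1)$, by Chebyshev's inequality. The third gives $\P(|S_t|\le\tau\mid\cG)\le C\tau/\sqrt{nr}=C\lambda^{-1/4}$.

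On $\cE$, (D2) shows that each cluster has diameter $O(\log^2n)$ in units of ranks. So does each triple in the coordinates $2,\ldots,d$. There are three kinds of points.
\begin{itemize}[itemsep=-.3ex]
\item A point that shares its cluster has its neighbor there. By \eqref{eq:lip}, all such points together contribute at most $2\lambda$, which is $o(\ell r^\alpha)$ since $d>1+\alpha$.
\item A point alone in a cluster of a bad triple contributes at most $Cr^\alpha$, again by \eqref{eq:lip}. There are at most $3\lambda^{-1/4}\ell$ such points.
\item Any other point is alone in the middle cluster of a triple that is not bad. By (D2), it has $D_i\le R$ and its neighbor lies in the same triple. Its rank distance to any left point exceeds that to any right point by $S_t+\Delta_{tj}+O(\log^2n)$. It therefore chooses the right cluster if $S_t>\tau$, and the left cluster if $S_t<-\tau$.
\end{itemize}
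Lemma \ref{lem:model} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (i), take $\lambda=10+k$. Given $\Lambda\ge10$, let $R$ be the dyadic number in $[\Lambda r,2\Lambda r)$, and let $s=\lfloor4^{-k}/(20R)\rfloor$. Then $sr\le1/\Lambda$ and, for large $q$,
\[
\Omega:=\sqrt s\,\ell r^\alpha\ge c\,2^{-k}\Lambda^{-1/2}r^{1/2+\alpha-d}.
\]
Apply Lemma \ref{lem:scale} to $\phi(u,v)\ind\{u\text{ in stage }k\}$ and sum over the scales above $R$. This gives
\[
\sd(B^{\rm long})\le CR^{1/2+\alpha-d}\le C2^k\Lambda^{1+\alpha-d}\,\Omega .
\]
Choose $\Lambda$ so large that this is at most $\Omega/k^2$ and the last condition in \eqref{eq:constraints} holds. As $q\to\infty$, $\Omega$ is at least a positive constant times $n^{1-(1+2\alpha)/(2d)}$, and this exponent exceeds $1/2$. So we can choose $q$ such that \eqref{eq:constraints} holds, $s\ge k^2$, and
\[
\sqrt n+\delta_nn^{1-(1+2\alpha)/(2d)}\le\Omega/k^2 .
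\]
By Lemma \ref{lem:hajek} and \eqref{eq:split}, $n\xi_n/6$ equals $\sum_tT_t$ plus a constant plus $o_\P(\Omega/k)$, as $k\to\infty$.

With probability tending to one, at least half of the slabs are good and $\P(\cE^c\mid\cG)\le1/10$. On that event, for large $k$, Lemmas \ref{lem:model} and \ref{lem:switch} show that no interval of length $h=c\ell r^\alpha$ contains a good $T_t$ with conditional probability above $3/4$. Write $\mathcal Q(T)=\sup_a\P(T\in[a,a+h])$. The Kolmogorov-Rogozin inequality \citep{Rog} states that, for independent summands,
\[
\mathcal Q\Big(\sum_tT_t\Big)\le C\Big\{\sum_t\big(1-\mathcal Q(T_t)\big)\Big\}^{-1/2}.
\]
Apply it given $\cG$, and cover an interval of length $2\Omega/k$ by $C\sqrt s/k$ intervals of length $h$. We obtain $\sup_a\P(|\sum_tT_t-a|\le\Omega/k)\to0$ as $k\to\infty$, which proves (i).

For (ii) and (iii), take $s=1$ and $R=4^{-k-4}$. For large $q$, \eqref{eq:constraints} holds and $|B^{\rm long}|\le CR^{-d}\le\sqrt n/k$ by (G2). Hence, as $k\to\infty$,
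\[
n\xi_n/6=\text{constant}+T_1+\Theta_n+o_\P(\sqrt n).
\]
Put $a=\ell(\phi_1^++\phi_1^-)/(2e)$ and $b=\ell(\phi_1^+-\phi_1^-)/(2e)$. By Lemma \ref{lem:switch} and the conditional symmetry of $S_1$, the variable $(T_1-a)/b$ falls within $C\lambda^{-1/4}$ of each of $\pm1$ with probability at least $1/2-C\lambda^{-1/4}$. By Lemma \ref{lem:model},
\[
\sqrt n/b\le C\lambda q^{1+\alpha-d/2},\qquad\E(\Theta_n/b)^2\le C\sigma\lambda^2q^{2+2\alpha-d}.
\]
If $d>2+2\alpha$, take $\lambda=10+k$ and $q$ so large that $\sqrt n/b\le1/k$. This proves (iii), and (ii) in this case. If $d=2+2\alpha$, use one value of $\lambda$ at all stages, and take $\sigma=\lambda^{-4}$. Then $\sqrt n/b$ is bounded and $\E(\Theta_n/b)^2\le C\lambda^{-2}$. Choosing $\lambda$ large in terms of $\delta$ proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{thm:upper} gives the positive statements. Theorem \ref{thm:lower}(i), with $\delta_n=1/\log n$, gives the negative part of (iii). For the rest, take $\delta=1/20$ in Theorem \ref{thm:lower}(ii), with $\alpha=0$ or $1$. If $\xi_n$ were asymptotically normal, its Kolmogorov distance to the family of normal laws would tend to zero. Some normal law would then give mass at least $0.4$ to both $[-1.05,-0.95]$ and $[0.95,1.05]$. By unimodality its density would be at least $4$ between these intervals, which is impossible.
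\end{proof}

\subsection{Proof of asymptotic normality after jittering}

Let $d\ge2$, $\eta>0$, and $h=\eta n^{-1/d}$. Constants may now depend on $\eta$, and we may assume that $n$ is large. Write $\bm U=(U_1,\ldots,U_n)$, let $N_2(i)$ index the second nearest neighbor, and put
\[
\chi_i=\|G_i-G_{N(i)}\|_1+\|G_i-G_{N_2(i)}\|_1\le2 .
\]
Removing observation $l$ has two effects: it deletes the point $P_l$, and it lowers the ranks of other points. To treat the second, define for $j\ne l$, $k\in[d]$, and $\theta\in[0,1]$
\[
b_{jk}=\ind(U_{j,k}>U_{l,k}),\qquad a_{jk}(\theta)=n^{-1}\big(\#\{m\ne l:U_{m,k}\le U_{j,k}\}+\theta b_{jk}\big).
\]
Let $\Psi_l(\theta)$ be the mean, given $\bm U$, of $\sum_{i\ne l}\phi(U_i,U_{N(i)})$ in the NNG of the points $a_j(\theta)+hZ_j$, $j\ne l$. At $\theta=1$ these points are the $P_j$, while $\Psi_l(0)$ does not depend on $U_l$.

\begin{lemma}\label{lem:shift}
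We have $|\Psi_l(1)-\Psi_l(0)|\le C$. For a fixed law, $n^{-1}\sum_l\E|\Psi_l(1)-\Psi_l(0)|\to0$.
\end{lemma}

\begin{proof}
Condition on $\bm U$, and fix $l$ and $\theta$. All neighbors below refer to the points $a_j(\theta)+hZ_j$. To study the edge from $i$, translate every center by $-\theta b_i/n$, which leaves the graph unchanged. The density $p_m$ of the $m$th point then satisfies $|\partial_\theta p_m|\le d(nh)^{-1}\ind(b_m\ne b_i)\,p_m$ almost everywhere. Also,
\[
\P(N(i)=j)=\iint p_i(x)p_j(y)\prod_{m\ne i,j,l}\Big(1-\int_{\|z-x\|<\|y-x\|}p_m(z)\d z\Big)\d x\d y .
\]
Differentiating each factor in turn gives
\[
|\partial_\theta\P(N(i)=j)|\le\frac d{nh}\Big\{\ind(b_j\ne b_i)\P(N(i)=j)+\sum_{m:\,b_m\ne b_i}\P(N(i)=m,\ N_2(i)=j)\Big\}.
\]
Multiply by $|\phi(U_i,U_j)|$ and sum. With $\mathcal C_k=\{i:b_{ik}\ne b_{N(i)k}\}$, we get
\begin{equation}\label{eq:deriv}
|\Psi_l'(\theta)|\le\frac d{nh}\sum_{k=1}^d\E\Big[\sum_{i\in\mathcal C_k}\chi_i\,\Big|\,\bm U\Big].
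\end{equation}

Fix $k$ and $T\ge1$. The hyperplane $\mathcal H=\{x:x_k=n^{-1}\#\{m:U_{m,k}<U_{l,k}\}\}$ separates the centers with $b_{jk}=0$ from those with $b_{jk}=1$. The $k$th coordinates of the centers are at least $1/n$ apart. So for $t\ge h$, at most $Cnt$ centers lie within $t$ of $\mathcal H$.

For $i\in\mathcal C_k$, let $\rho_i$ be the second nearest neighbor distance, and let $z_i$ be the largest $\|Z_j\|$ over $j\in\{i,N(i),N_2(i)\}$. These three centers lie within $2\rho_i+4hz_i$ of $\mathcal H$. One of the following cases holds.
\begin{enumerate}[label=(\alph*)]
\item $z_i>T$ and $\rho_i\le hz_i$. Then one of the three indices has $\|Z_j\|>T$ and a center within $6h\|Z_j\|$ of $\mathcal H$. By (G1), the expected number of such $i$ is at most $Cnh\,\E[\|Z_1\|;\|Z_1\|>T]\le Cnh/T$.
\item $\rho_i>h\max(T,z_i)$. Then the $i$th point is within $4\rho_i$ of $\mathcal H$ and within $\rho_i$ of $[0,1]^d$. By (G2), at most $C\max(t^{1-d},1)$ such $i$ have $\rho_i\in(t,2t]$. Also, $\rho_i\le C(1+h\max_j\|Z_j\|)$, which has bounded mean. Summing over $t=Th,2Th,\ldots$ bounds the expected number of such $i$ by $C(Th)^{1-d}+C\le Cnh/T+C$.
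\item $z_i\le T$ and $\rho_i\le Th$. Then all three centers lie within $6Th$ of $\mathcal H$, so there are at most $CTnh$ such $i$.
\end{enumerate}
Taking $T=1$ in these counts and using \eqref{eq:deriv} proves the first claim.

For the second, choose a map $u\mapsto\tilde G_u\in L^1[0,1]$ with Lipschitz constant $\Lambda$, and let $e_j=\|G_j-\tilde G_{U_j}\|_1$. In case (c), $U_{N(i)}$ and $U_{N_2(i)}$ are within
\[
\epsilon_n=3Th+2\max_j\|\mF_n(\mX_j)-U_j\|+2\sqrt d/n
\]
of $U_i$. By (G1), the sum of $\chi_i$ over case (c) is at most $C\sum_j(e_j+\Lambda\epsilon_n)$, where $j$ runs over the indices whose $k$th rank is within $CTnh$ of that of $l$. Each $j$ occurs for at most $CTnh$ values of $l$. Hence
\[
\frac1n\sum_l\E|\Psi_l(1)-\Psi_l(0)|\le\frac CT+\frac C{nh}+CT(\E e_1+\Lambda\E\epsilon_n).
\]
Let $n\to\infty$, then choose $\tilde G$ to make $\E e_1$ arbitrarily small, and finally let $T\to\infty$.
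\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jitter}]
Deleting $P_l$ while keeping the other points fixed changes $B_n$ by at most $\Delta_l=\chi_l+\sum_{i:N(i)=l}\chi_i$. By (G1) and Lemma \ref{lem:local}, $\Delta_l\le C$ and $\sum_l\E\Delta_l=o(n)$. The Efron-Stein inequality in the $Z_l$ therefore gives $\E\Var(B_n\mid\bm U)=o(n)$. Next,
\[
\big|\E[B_n\mid\bm U]-\Psi_l(0)\big|\le\E[\Delta_l\mid\bm U]+|\Psi_l(1)-\Psi_l(0)|\le C .
\]
Lemma \ref{lem:shift} and the Efron-Stein inequality in the $U_l$ give $\Var(\E[B_n\mid\bm U])=o(n)$. Thus $\Var(B_n)=o(n)$, and Theorem \ref{thm:basic} yields \eqref{eq:clt}.

The same bounds show that $B_n$ has bounded differences in the $Z_l$ given $\bm U$, and that $\E[B_n\mid\bm U]+\sum_ig(U_i)$ has bounded differences in the $U_l$. By (G1), $M_n$ has bounded differences in the $V_l$ given $\cF$. None of the constants depends on the law. The tail bound follows from Lemma \ref{lem:hajek}, by applying McDiarmid's inequality to these three terms and the inequality of \citet{DKW} to $\mathrm{Rem}_n$.
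\end{proof}

\end{document}
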